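# A Sharp Horizon for Bayes-Optimal Transfer Scaling Laws: How Long Can Pre-training Keep Helping?

Claude

*Autonomous unpublished manuscript*

## Abstract

Models pre-trained on $n$ synthetic samples and fine-tuned on $s$ real ones have been observed to have test error $\delta(\gamma+n^{-\alpha})s^{-\beta}$ (Mikami et al., 2021). Read literally, this law says that a fixed synthetic data set keeps its relative benefit however much real data is added. How far can that be true? We answer this for $\gamma>0$ and $0<\beta<1$, for the Bayes-optimal risk of any problem in which a synthetic sample carries finite information about the task. For nondecreasing $\nu$, the law can hold asymptotically on the region $n\ge\nu(s)$ if and only if $\sum_s s^{-\beta}\nu(s)^{-1-k\alpha}<\infty$. Here $k=1$ for logarithmic and squared loss, and $k=2$ for classification error. The law can therefore last almost until $s=n^{(1+k\alpha)/(1-\beta)}$, and no longer. We also determine which other transfer laws can occur, among those that are monotone, vary polynomially, follow a power law without pre-training, and stay polynomially above $1/s$.

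## 1 Introduction

Synthetic data are cheap and real labels are expensive, so it matters how the two can be exchanged. Mikami et al. (2021) proposed the law

$$L(n,s)=\delta(\gamma+n^{-\alpha})s^{-\beta} \tag{1}$$

for the error after pre-training on $n$ synthetic samples and fine-tuning on $s$ real samples. The term $\delta\gamma s^{-\beta}$ is the *transfer gap*, which synthetic data cannot remove. The term $\delta n^{-\alpha}s^{-\beta}$ is what more synthetic data can still gain. Their ImageNet fit has $\alpha=0.544$, $\beta=0.322$ and $\gamma=0.478$. They also gave an upper bound of the same shape for wide two-layer networks, without a lower bound.

The product form makes a strong prediction. For $\beta<1$, doubling $n$ saves an infinite total loss over the stream of real samples, although it supplies only finitely much information. So the law cannot describe an optimal learner everywhere. The question is where it must stop, and whether any problem obeys it up to that point.

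We study the Bayes-optimal risk, assuming that one synthetic sample carries finite information about the task. For $\gamma>0$ and $0<\beta<1$, the law can hold on the region $s\le n^\kappa$ exactly when

$$\kappa<\frac{1+\alpha}{1-\beta}\quad\text{(logarithmic or squared loss)},\qquad \kappa<\frac{1+2\alpha}{1-\beta}\quad\text{(classification error)}. \tag{2}$$

We call this boundary the *horizon*. Under the same finite-information assumption, we prove the following.

- The gains from pre-training at all fine-tuning sizes share a single information budget (Theorem 1).
- A series test decides on which regions $n\ge\nu(s)$, with $\nu$ nondecreasing, the law can hold. When the series converges, one problem attains both terms of (1) with the prescribed constants. When it diverges, no upper bound of the form (1) has a tight pre-training term, even up to a constant factor (Theorem 2).
- If the pre-training task is itself learned at rate $n^{-a}$ with $0<a<1$, the critical exponent falls to exactly $(1+k\alpha-a)/(1-\beta)$, with $k=1$ or $2$ as in (2) (Theorem 3).
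- Among monotone, polynomially varying laws that start from a power law and stay polynomially above $1/s$, the budget is the only obstruction to being an optimal risk (Theorem 4).

## 2 Related Work

**Scaling laws for transfer.** Hernandez et al. (2021) measured pre-training by the amount of fine-tuning data it replaces. Zhang et al. (2024) found multiplicative laws for fine-tuned language models. Barnett (2024) fitted (1), with an added constant, on five data sets and found $\beta$ between $0.059$ and $0.228$. These works are empirical and do not ask which laws are possible.

**Minimax theory of transfer.** Many sharp rates are a sum or a minimum of a source term and a target term (Hanneke and Kpotufe, 2019; Lin and Reimherr, 2024). The results closest to ours are the multiplicative rates of Zhou and Yang (2025), Zamolodtchikov (2026) and Xiang et al. (2026). They concern particular Hölder regression models and hold up to constant or logarithmic factors, in a window between two powers of $n$. Our criterion is the Bayes risk. Our lower bound covers every model with finite information per source sample. Our examples have exact leading constants, include a transfer gap, and hold for arbitrarily large $n$.

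**Information and learning curves.** The identity between cumulative logarithmic risk and mutual information is classical (Haussler and Opper, 1997), and Baxter (1997) used this approach for multiple tasks. It yields the fixed-$n$ observation in Section 1. The telescoping proof of Theorem 1 adapts the converses for priority encoding transmission (Albanese et al., 1996) and multilevel diversity coding (Roche et al., 1997). Our first construction builds on the memorization model of Hutter (2021). The second uses random linear codes and the masking idea of ramp secret sharing (Blakley and Meadows, 1984). To our knowledge, the horizons, their dependence on the loss, and the characterization in Theorem 4 are new.

## 3 Limits of Scaling Laws for Transfer

A *transfer problem* consists of a prior on a task $\theta$ and distributions $Q_\theta,P_\theta$, all on standard Borel spaces. Given $\theta$, the synthetic samples $Z_i\sim Q_\theta$ and the real samples $W_j=(X_j,Y_j)\sim P_\theta$ are independent. We assume no relation between the two domains.

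A learner sees $Z^n=(Z_1,\dots,Z_n)$, $W^s$ and $X_{s+1}$, and predicts $Y_{s+1}$. Its *risk* is its expected loss, averaged also over $\theta$. Let $L(n,s)$ be the least possible risk. It is nonincreasing in both arguments, and we write $L(\infty,s)=\lim_nL(n,s)$.

We consider three losses. Each has an index $k$ and a measure $\Delta(u,v)$ of an improvement from risk $u$ to risk $v\le u$.

| Loss | Real labels | $k$ | $\Delta(u,v)$ |
|---|---|---|---|
| Logarithmic | finite set | 1 | $u-v$ |
| Squared | $[-1,1]$ | 1 | $(u-v)/2$ |
| Classification error | finite set | 2 | $(\sqrt u-\sqrt v)^2$ |

The *upstream curve* $S(n)=I(\theta;Z_{n+1}\mid Z^n)$ is the optimal excess logarithmic loss on the pre-training task. Our standing assumption is

$$h:=S(0)=I(\theta;Z_1)<\infty .$$

It holds if synthetic samples have a fixed finite number of bits. It also holds if their input distribution is known and their labels either take finitely many values or are bounded signals in Gaussian noise.

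### 3.1 All fine-tuning sizes share one budget

**Theorem 1.** *Let $A$ be a nonempty set of nonnegative integers. Let $\mu,\nu$ be nondecreasing integer-valued functions on $A$ with $0\le\mu<\nu$. For every transfer problem and each of the three losses,*

$$\sum_{s\in A}\frac{\Delta\big(L(\mu(s),s),\,L(\nu(s),s)\big)}{\nu(s)-\mu(s)}\;\le\;S\big(\mu(\min A)\big)\;\le\;h. \tag{3}$$

The number of synthetic samples may grow with $s$, but the right side stays bounded by the information in one sample. The proofs of all four theorems are in the appendix.

### 3.2 A series test decides where the law can hold

Fix $\alpha,\gamma,\delta>0$ and $0<\beta<1$. Let $\nu$ be a nondecreasing sequence of positive integers. A problem *obeys the law above $\nu$* if, as $s\to\infty$ and uniformly in $n\ge\nu(s)$,

$$L(\infty,s)\sim\delta\gamma s^{-\beta},\qquad L(n,s)-L(\infty,s)\sim\delta n^{-\alpha}s^{-\beta}. \tag{4}$$

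We require each term separately, since an asymptotic formula for their sum would say nothing about $\alpha$.

**Theorem 2.** *Fix one of the three losses, and put $\Sigma(\nu)=\sum_{s\ge1}s^{-\beta}\nu(s)^{-1-k\alpha}$.*

*(a) If $\Sigma(\nu)<\infty$, some problem with $h\le\log3$ and noiseless binary real labels obeys the law above $\nu$.*

*(b) Let $\Sigma(\nu)=\infty$ and $h<\infty$. Suppose that some learner has risk at most $C(s)+Dn^{-\alpha}s^{-\beta}$ for all large $s$ and all $n\ge\nu(s)$, where $D$ is a constant. If $k=2$, suppose also that $C(s)=O(s^{-\beta})$. Then*

$$\liminf_{s\to\infty}\frac{L(\nu(s),s)-C(s)}{\nu(s)^{-\alpha}s^{-\beta}}\le0 .$$

*In particular, no problem with $h<\infty$ satisfies (4), even up to constant factors.*

Taking $\nu(s)=\lceil s^{1/\kappa}\rceil$ gives (2), including failure at the critical exponent. The test also resolves logarithmic factors. If $\nu(s)^{1+k\alpha}\asymp s^{1-\beta}(\log s)^c$, the law can hold exactly when $c>1$. For $k=1$ the function $C$ is arbitrary, so part (b) allows an irreducible loss.

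A rough count explains the index $k$. Among $s$ real samples, about $s^{1-\beta}$ labels are hard to predict. Reducing the logarithmic loss on such a label by a fraction $n^{-\alpha}$ costs about $n^{-\alpha}$ nats. Reducing its error probability by the same fraction needs only a bias of order $n^{-\alpha}$, which costs about $n^{-2\alpha}$ nats. The horizon is where the cost $s^{1-\beta}n^{-k\alpha}$ reaches the $O(n)$ nats available.

### 3.3 A fast upstream curve shortens the horizon

**Theorem 3.** *Let $0<a<1$, $\kappa>0$ and $\kappa^*=(1+k\alpha-a)/(1-\beta)$. Consider problems with $h<\infty$ and $S(n)=O(n^{-a})$. If $\kappa<\kappa^*$, one of them obeys the law above $\nu(s)=\lceil s^{1/\kappa}\rceil$. If $\kappa>\kappa^*$, none does.*

Formally setting $\alpha=0$ corresponds to a constant relative gain and gives the exponent $(1-a)/(1-\beta)$. This matches three results reported by Xiang et al. (2026). For Hölder smoothness $b$, their windows for the identity, integral and derivative links end at $s=n$, $n^{(2b+3)/(2b+1)}$ and $n^{(2b-1)/(2b+1)}$. Each exponent equals $(1-a)/(1-\beta)$, with $a=2b/(2b+1)$ and $\beta$ the target-only exponent. Their risks are minimax, so this is a consistency check rather than a corollary.

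### 3.4 The budget is the only obstruction for regular laws

Call a continuous function $\ell:[0,\infty)\times[1,\infty)\to(0,\infty)$ a *regular law* if it satisfies three conditions.

- **(R1)** It is nonincreasing in each argument, and $\ell(0,s)=Bs^{-\beta}$ with $0<\beta<1$.
- **(R2)** For some $d$, we have $\ell(\lambda n,\lambda s)\ge\lambda^{-d}\ell(n,s)$ for all $n,s$ and all $\lambda\ge1$.
- **(R3)** For some $c>0$ and $\beta'\in(0,1)$, we have $\ell(n,s)\ge cs^{-\beta'}$ for all $n,s$.

The pre-training size needed for a relative gain $\varepsilon\in(0,1)$ is

$$\nu_\varepsilon(s)=\inf\{n\ge0:\ \ell(n,s)\le(1-\varepsilon)\ell(0,s)\}\in(0,\infty].$$

**Theorem 4.** *Fix one of the three losses and a regular law $\ell$. There is a problem with $h<\infty$ and*

$$\sup_{n\ge0}\left|\frac{L(n,s)}{\ell(n,s)}-1\right|\to0\qquad(s\to\infty)$$

*if and only if*

$$\sum_{s\ge1}\frac{s^{-\beta}}{\nu_\varepsilon(s)}<\infty\qquad\text{for every }\varepsilon\in(0,1). \tag{5}$$

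*When (5) holds, the problem can be chosen with noiseless binary labels in both domains and with $L$ equal to the minimax risk.*

Theorem 4 concerns the leading order of the risk, where the three losses allow the same laws. Theorem 2 concerns the smaller pre-training term, where they differ.

### 3.5 What the limits mean in practice

**The observed law has room to hold.** With the ImageNet exponents, the horizon is $s=n^{3.08}$ for classification error. The same exponents would give $s=n^{2.28}$ for logarithmic loss. Ignoring constants, the first exceeds $10^9$ already at $n=1000$. Our results thus limit extrapolation and do not conflict with the experiments of Mikami et al.

**A global bound of the form (1) improves itself.** Suppose some learner has risk at most (1) for all $n,s\ge1$. Then the level of the transfer gap is reached with no synthetic data at all:

$$\limsup_{s\to\infty}s^\beta L(0,s)\le\delta\gamma .$$

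To prove this, fix $n$ and $\eta>0$, and let $K=\delta(\gamma+n^{-\alpha})$. Theorem 1 gives $\sum_s\Delta(L(0,s),L(n,s))\le nh$. If $L(0,s)\ge(1+\eta)^2Ks^{-\beta}$, then $L(0,s')\ge(1+\eta)Ks'^{-\beta}$ for all $s'\in[s/(1+\eta),s]$. This interval contributes $\Omega(s^{1-\beta})$ to the sum, so there are only finitely many such $s$. Now let $\eta\to0$ and $n\to\infty$.

**One extra parameter repairs the law.** Consider

$$\ell(n,s)=\delta\big(\gamma+(1+n/s^\tau)^{-\alpha}\big)s^{-\beta},\qquad 0\le\tau\le\beta(1+\gamma)/\alpha .$$

At $\tau=0$ this is (1) with $n+1$ in place of $n$. The law is monotone because $\partial\log\ell/\partial\log s\le\alpha\tau/(1+\gamma)-\beta$, and it satisfies (R2) and (R3) with $d=\alpha+\beta$ and $\beta'=\beta$. For small $\varepsilon$, $\nu_\varepsilon(s)$ is proportional to $s^\tau$. By Theorem 4, the law is realizable exactly when $\tau>1-\beta$. For the ImageNet parameters this includes $0.678<\tau\le0.87$.

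## 4 Conclusion and Discussion

For optimal learners with finite information per synthetic sample, we found the exact regions on which the law (1) can hold when $\gamma>0$ and $\beta<1$. The horizon is longer for classification error than for logarithmic or squared loss, because weak hints spread over many labels improve accuracy cheaply. The same information budget characterizes all realizable regular laws.

### 4.1 Limitations

- The lower bounds concern the Bayes risk. A suboptimal algorithm may follow (1) beyond the horizon, in which case Theorem 2(b) shows that it can be improved. We do not claim the same horizons for the minimax risk of arbitrary classes.
- The assumption $h<\infty$ cannot be dropped (Appendix A.3). It may fail for the noiseless real-valued labels in the theory of Mikami et al. For bounded regression functions with Gaussian label noise, our lower bounds apply (Appendix A.1).
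- For classification we take the irreducible error to be zero, as in (1).
- The constructions are discrete and the statements are asymptotic. They show what is possible and do not explain why particular networks follow the law.

# Appendix

## A Details of the Proofs

Throughout, $g=1+k\alpha$.

### A.1 Proof of Theorem 1

**Telescoping along a path.** Put $S(n,s)=I(\theta;Z_{n+1}\mid Z^n,W^s)$. Let $\mathcal D,\mathcal D'$ be disjoint collections of samples and let $Z$ be a fresh synthetic sample. Conditional independence given $\theta$ and the chain rule give

$$I(\theta;Z\mid\mathcal D)=I(\theta,\mathcal D';Z\mid\mathcal D)=I(\mathcal D';Z\mid\mathcal D)+I(\theta;Z\mid\mathcal D,\mathcal D').$$

Hence $S(n,s)\in[0,h]$ is nonincreasing in both arguments, and

$$w(n,s):=I(W_{s+1};Z_{n+1}\mid Z^n,W^s)=S(n,s)-S(n,s+1).$$

Let $(n_s)_{s\in A}$ be nondecreasing. If $s'$ is the successor of $s$ in $A$, then $S(n_s,s+1)\ge S(n_{s'},s')$. The sum therefore telescopes:

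$$\sum_{s\in A}w(n_s,s)\le S(n_{\min A}).$$

**Averaging over paths.** Take $n_s=\lfloor(1-U)\mu(s)+U\nu(s)\rfloor$ with $U$ uniform on $[0,1)$. This path is nondecreasing, and $n_s$ is uniform on $\{\mu(s),\dots,\nu(s)-1\}$. Taking expectations gives

$$\sum_{s\in A}\frac{J_s}{\nu(s)-\mu(s)}\le S(\mu(\min A)),\qquad J_s:=\sum_{n=\mu(s)}^{\nu(s)-1}w(n,s).$$

**From information to risk.** Fix $s$, and write $\mu,\nu$ for $\mu(s),\nu(s)$. Let $\Pi_n$ be the law of $Y_{s+1}$ given $(Z^n,W^s,X_{s+1})$. By the chain rule,

$$J_s=I(W_{s+1};Z_{\mu+1},\dots,Z_\nu\mid Z^\mu,W^s)\ge E\,\mathrm{KL}(\Pi_\nu\|\Pi_\mu).$$

It remains to bound $\Delta(L(\mu,s),L(\nu,s))$ by the right side.

For logarithmic loss the two are equal.

For squared loss, $L(\mu,s)-L(\nu,s)$ is the expected squared difference between the means of $\Pi_\nu$ and $\Pi_\mu$. By Pinsker's inequality, this squared difference is at most $4\,\mathrm{TV}^2\le2\,\mathrm{KL}$.

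For classification, let $F$ be the set of all labels except a mode of $\Pi_\nu$. Then $L(\nu,s)=E\,\Pi_\nu(F)$ and $L(\mu,s)\le E\,\Pi_\mu(F)$. Also

$$\Big(\sqrt{\Pi_\mu(F)}-\sqrt{\Pi_\nu(F)}\Big)^2\le\sum_y\Big(\sqrt{\Pi_\mu(y)}-\sqrt{\Pi_\nu(y)}\Big)^2\le\mathrm{KL}(\Pi_\nu\|\Pi_\mu).$$

The triangle inequality in $L^2$ gives $\sqrt{L(\mu,s)}\le\sqrt{L(\nu,s)}+\sqrt{E\,\mathrm{KL}}$. ∎

*Remark.* Suppose instead that $Y=f_\theta(X)+N(0,\sigma^2)$ with $|f_\theta|\le1$. Then $\Pi_\mu$ is sub-Gaussian with variance proxy $1+\sigma^2$. The Donsker–Varadhan inequality bounds the squared difference of means by $2(1+\sigma^2)\mathrm{KL}$. So (3) holds for squared loss with $\Delta$ divided by $1+\sigma^2$, and the lower bounds below are unchanged.

### A.2 Lower bounds in Theorems 2 and 3

Assume the upper bound in Theorem 2(b), which also bounds $L$. Suppose the conclusion fails. Then for some $c>0$ and all large $s$,

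$$L(\nu(s),s)\ge C(s)+c\,\nu(s)^{-\alpha}s^{-\beta}.$$

Choose an integer $K\ge2$ with $DK^{-\alpha}\le c/2$. With $u=L(\nu(s),s)$ and $v=L(K\nu(s),s)$, we get $u-v\ge\frac c2\nu(s)^{-\alpha}s^{-\beta}$.

If $k=2$, then $u=O(s^{-\beta})$ and $\Delta(u,v)\ge(u-v)^2/(4u)$. So for each loss, $\Delta(u,v)\ge c'\nu(s)^{-k\alpha}s^{-\beta}$ with $c'>0$. Apply Theorem 1 to the pair $(\nu,K\nu)$. For all large $s_0$,

$$\sum_{s\ge s_0}s^{-\beta}\nu(s)^{-g}\le\frac{K-1}{c'}\,S(\nu(s_0)). \tag{6}$$

This contradicts $\Sigma(\nu)=\infty$. Taking $C(s)=L(\infty,s)$ gives the last sentence of Theorem 2(b).

For Theorem 3, suppose the law holds above $\nu(s)=\lceil s^{1/\kappa}\rceil$. The same argument gives (6). Its left side is $\Omega(s_0^{1-\beta-g/\kappa})$ and its right side is $O(s_0^{-a/\kappa})$. Hence $\kappa(1-\beta)\le g-a$. ∎

### A.3 Constructions for Theorems 2 and 3

Write the optimal loss for a $\pm1$ label of known mean $m$ as $R_0-\psi(m)$, where $\psi(0)=0$. Explicitly:

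- for logarithmic loss, $R_0=\log2$ and $\psi(m)=\log2-H(\frac{1+m}2)$, with $H$ the binary entropy;
- for squared loss, $R_0=1$ and $\psi(m)=m^2$;
- for classification, $R_0=1/2$ and $\psi(m)=|m|/2$.

In each case $\psi$ is even and convex, and $\psi(m)\asymp|m|^{2/k}$.

**Step 1: a rate function.** Assume $\Sigma(\nu)<\infty$. We construct a nonincreasing $q:(0,\infty)\to(0,1]$ with

$$\sum_{i\ge1}q(i)^g<\infty,\qquad\nu(s)\,q(As^{1-\beta})\to\infty\quad\text{for every }A>0. \tag{7}$$

Let $r(x)=1/\nu(s)$ on the interval $((s-1)^{1-\beta},s^{1-\beta}]$, whose length is at most $s^{-\beta}$. Then $r$ is nonincreasing and $\int r^g<\infty$, so $r(x)\to0$. Define

$$q(x)^g=\sum_{j\ge1}\min\{c_j,\ j\,r(x/j)^g\}.$$

Here $c_j\in(0,2^{-j}]$ is small enough that the $j$th term has integral at most $2^{-j}$, which is possible by dominated convergence. This gives the first part of (7). For each integer $j\ge A$ and all large $x$, we have $q(Ax)\ge q(jx)\ge j^{1/g}r(x)$. This gives the second part.

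**Step 2: items and blocks.** Item $i\ge1$ has *level* $l=l(i)$ if $2^{-l-1}<q(i)\le2^{-l}$. Let $M_l$ be the number of items of level $l$. By (7), $\sum_lM_l2^{-lg}<\infty$. Choose positive $\omega_l\to0$ such that $\sum_lM_l2^{-lg}/\omega_l<\infty$.

Split the items of level $l$ into $\lceil M_l/b_l\rceil$ blocks of size at most $b_l=\lceil\omega_l2^{lk\alpha}\rceil$. Give each such block synthetic mass $2^{-l}$. The total synthetic mass is at most $\sum_l(M_l2^{-lg}/\omega_l+2^{-l})$, which is finite.

Give item $i$ real mass $p_i=c_0i^{-1/(1-\beta)}$. Define $c_0$ and, for large $l$, a bias $\varepsilon_l>0$ by

$$R_0(1-\beta)\Gamma(\beta)c_0^{1-\beta}=\delta\gamma,\qquad\psi(\varepsilon_l)=\frac{R_0\,2^{-l\alpha}}{\gamma\,\Gamma(1+\alpha)}. \tag{8}$$

Then $\varepsilon_l^2\asymp2^{-lk\alpha}$, so $b_l\varepsilon_l^2\to0$.

Discard finitely many levels, and hence finitely many items, so that both total masses are at most one and every remaining $\varepsilon_l$ is defined and less than one. In each domain, put the leftover mass on a dummy input with a known label.

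**Step 3: the problem.** Independently for each block $G$, say of level $l$, draw:

- a uniform sign $\eta_G$;
- an independent threshold $V_G\in[0,1]$ with $P(V_G\le v)=v^\alpha$;
- labels $y_i\in\{\pm1\}$ for $i\in G$, conditionally independent with mean $\varepsilon_l\eta_G$.

These variables form $\theta$. A real sample is $(i,y_i)$ with probability $p_i$. A synthetic sample picks $G$ with probability $2^{-l}$, picks $u$ uniformly in $[0,1]$, and labels the input $(G,u)$ by $\eta_G\mathbf 1\{u\le V_G\}$. The inputs are independent of $\theta$ and the label takes three values, so $h\le\log3$.

**Step 4: the risk.** The sign of a block of level $l$ is unseen after $n\ge1$ synthetic samples with probability

$$U_l(n)=\int_0^1(1-2^{-l}v)^n\alpha v^{\alpha-1}\,dv=(n2^{-l})^{-\alpha}\int_0^{n2^{-l}}(1-z/n)^n\alpha z^{\alpha-1}\,dz .$$

The last integral is at most $\Gamma(1+\alpha)$ and tends to it as $n2^{-l}\to\infty$. By (8),

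$$U_l(n)\psi(\varepsilon_l)\le R_0n^{-\alpha}/\gamma,\quad\text{with ratio tending to one as }n2^{-l}\to\infty. \tag{9}$$

The test item is $i$ and is absent from the real sample with probability $\pi_i=p_i(1-p_i)^s$. Items that were seen incur no loss.

Consider an absent item $i\in G$ of level $l$. If $\eta_G$ was seen, the posterior mean of $y_i$ is $\varepsilon_l\eta_G$. Otherwise the synthetic data carry no information on $\eta_G$. The posterior mean is then $\varepsilon_l\xi$, where $\xi$ is the mean of $\eta_G$ given the $j\le b_l$ distinct items of $G$ in the real sample. Let $P_\pm$ be the laws of their labels given $\eta_G=\pm1$. Conditionally on the real inputs,

$$E\xi^2=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2-2(1-\varepsilon_l^2)^{j/2}\le2b_l\varepsilon_l^2 .$$

Convexity gives $\psi(\varepsilon_l\xi)\le|\xi|\psi(\varepsilon_l)$. Whether $\eta_G$ was seen is independent of the real data. Therefore, with $l=l(i)$,

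$$L(\infty,s)=\sum_i\pi_i\big(R_0-\psi(\varepsilon_l)\big),\qquad L(n,s)-L(\infty,s)=\sum_i\pi_iU_l(n)\psi(\varepsilon_l)(1-e_{i,s}), \tag{10}$$

where $0\le e_{i,s}\le\min\{1,(2b_l\varepsilon_l^2)^{1/2}\}$.

**Step 5: asymptotics.** Substitute $i=\lceil xs^{1-\beta}\rceil$ and put $z(x)=c_0x^{-1/(1-\beta)}$. Then $s\pi_i\to z(x)e^{-z(x)}$, and $s\pi_i\le\min\{1,z(x)\}$, which is integrable. By dominated convergence,

$$s^\beta\sum_i\pi_i\to\int_0^\infty z(x)e^{-z(x)}\,dx=(1-\beta)\Gamma(\beta)c_0^{1-\beta}=\delta\gamma/R_0 .$$

The same argument shows that the limiting share of the indices outside $[s^{1-\beta}/A,\ As^{1-\beta}]$ tends to zero as $A\to\infty$.

Inside this interval, $l(i)\to\infty$ uniformly, so $\psi(\varepsilon_l)\to0$ and $e_{i,s}\to0$. Also, by (7),

$$n2^{-l(i)}\ge\nu(s)\,q(As^{1-\beta})\to\infty$$

uniformly in $n\ge\nu(s)$. In (10), use the asymptotic equality in (9) inside the interval and its upper bound outside. Letting $s\to\infty$ and then $A\to\infty$ gives (4). This proves Theorem 2(a).

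**Step 6: the upstream curve.** Let $\kappa<\kappa^*$. Choose $a'\in(a,1)$ with $\kappa(1-\beta)<g-a'$. Run Steps 2–5 with

$$q(x)=\min\{1,x^{-1/(g-a')}\},\qquad\omega_l=2^{-l(a'-a)}.$$

Condition (7) holds for $\nu(s)=\lceil s^{1/\kappa}\rceil$. Since $M_l=O(2^{l(g-a')})$, the choice of $\omega_l$ is admissible, and there are $O(2^{l(1-a)})$ blocks of level $l$.

Among $n+1$ synthetic samples, each block contains at most two whose labels are not determined by the other samples. They are the nearest samples on either side of $V_G$. By exchangeability, the last sample lies in a given block of level $l$ and is undetermined with probability at most $\min\{2^{-l},2/(n+1)\}$. Bounding $S(n)$ by the conditional entropy of its label gives

$$S(n)\le\log3\sum_lO(2^{l(1-a)})\min\{2^{-l},2/(n+1)\}=O(n^{-a}).$$

This completes the proof of Theorem 3. ∎

*Remark (a simple learner suffices).* Store the block signs during pre-training and memorize the real labels during fine-tuning. Predict an absent item from its block sign if that is known, and guess otherwise. This learner has the risk (10) with $e_{i,s}=0$, so it also satisfies (4).

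*Remark (finite information is needed).* Use blocks of size one, and let each synthetic sample query every block independently with probability $2^{-l}$. No summability is then required. With $q(x)=r(\sqrt x)^{1/2}$, Steps 4 and 5 give the law above any nondecreasing $\nu$ that tends to infinity.

### A.4 Necessity in Theorem 4

Fix $\varepsilon$ and put $\rho=1+\varepsilon/8$. Let $I_j$ be the set of integers in $[\rho^j,\rho^{j+1})$. For $j\ge j_0$, with $j_0$ large, put $N_j=\lceil\min_{s\in I_j}\nu_\varepsilon(s)\rceil$. If $N_j<\infty$ and $s\in I_{j+1}$, then (R1) gives

$$\ell(N_j,s)\le(1-\varepsilon)\rho^2Bs^{-\beta}\le(1-\varepsilon/2)\,\ell(0,s).$$

Since $L/\ell\to1$ uniformly, $\Delta(L(0,s),L(N_j,s))\ge c_\varepsilon s^{-\beta}$ for these $s$, with $c_\varepsilon>0$.

The sequence $N_j$ need not be monotone. Fix $J$, and call $j\in[j_0,J]$ a *record* if $N_j<\infty$ and $N_j\le N_{j'}$ for all $j'\in[j,J]$. Along the records, $N_j$ is nondecreasing. Apply Theorem 1 on the union of the sets $I_{j+1}$ over records $j$, with $\mu=0$ and $\nu=N_j$ on $I_{j+1}$. This gives

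$$\sum_{j\text{ record}}\rho^{j(1-\beta)}/N_j\le C_\varepsilon h .$$

Every $j\in[j_0,J]$ with $N_j<\infty$ has a record $j'\ge j$ with $N_{j'}\le N_j$. Summing a geometric series below each record gives

$$\sum_{j=j_0}^J\rho^{j(1-\beta)}/N_j\le\frac{C_\varepsilon h}{1-\rho^{\beta-1}}.$$

Let $J\to\infty$. The series converges, so $N_j\to\infty$, and $\nu_\varepsilon(s)\ge N_j/2$ on $I_j$ for all large $j$. This proves (5). ∎

### A.5 Sufficiency in Theorem 4

Assume (5). We construct a problem with $L\sim R_0\ell$. Applying the construction to $\ell/R_0$ then proves the theorem. The problem is a stack of independent layers, and the layer at height $t$ becomes predictable when $\ell(n,s)$ falls below about $t$.

We use two standard facts.

- **(F1)** A family of $r$ independent uniform vectors in $\mathbb F_2^m$ has rank $\min\{r,m\}$, except with probability at most $2^{-|r-m|}$.
- **(F2)** Let $0<\varepsilon<1$. A binomial variable of mean at most $x$ exceeds $(1+\varepsilon)x$ with probability at most $e^{-\varepsilon^2x/3}$. The same bound holds for one of mean at least $x$ falling below $(1-\varepsilon)x$.

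**Step 1: one layer.** Fix an accuracy $\varepsilon\le1/10$ and a height $t$ that is small in terms of $\varepsilon$. Put

$$\ell'(n,s)=\min\{\ell(n,s),(1-\varepsilon)Bs^{-\beta}\},\qquad\sigma(n)=\max\{s\ge1:\ell'(n,s)\ge t\},$$

$$p=\varepsilon t,\qquad m(n)=\lceil p\,\sigma(n)\rceil .$$

Then $(1-\varepsilon)\ell\le\ell'\le\ell$, the function $m$ is nonincreasing, and $\sigma_0:=\sigma(0)=((1-\varepsilon)B/t)^{1/\beta}$. By (R3),

$$c_\varepsilon t^{1-1/\beta'}\le m(n)\le C_\varepsilon t^{1-1/\beta}. \tag{11}$$

Let $N_0=\nu_\varepsilon(\sigma_0)$ and $N_i=(1+\varepsilon)^iN_0$. For finite $n\le N_0$, continuity gives $\ell(n,\sigma_0)\ge t$, so $m(n)=m(0)$.

The layer has a uniform *key* $v\in\mathbb F_2^{m(0)}$. A real sample belongs to the layer with probability $p$. It then has a uniform input $x\in\mathbb F_2^{m(0)}$ and the label $(-1)^{\langle x,v\rangle}$.

For $i\ge1$, let $G_i$ be the set of coordinates in $(m(N_i),m(N_{i-1})]$. There are no such groups if $N_0=\infty$. Each nonempty group has an independent uniform *mask* $w_i\in\mathbb F_2^M$, where $M=\lceil m(0)/\varepsilon\rceil$. A synthetic sample belongs to this group with probability $M/N_i$. It then has a uniform input $x\in\mathbb F_2^{|G_i|+M}$ and the label $\langle x,(v_{G_i},w_i)\rangle$. Inputs include the name of their layer and group.

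The synthetic mass of the layer is at most

$$\frac M{\varepsilon N_0}\le C_\varepsilon\frac{\sigma_0^{1-\beta}}{\nu_\varepsilon(\sigma_0)}\le C'_\varepsilon\sum_{\sigma_0\le s\le(1+\varepsilon/2)\sigma_0}\frac{s^{-\beta}}{\nu_{\varepsilon/2}(s)}. \tag{12}$$

To check the last inequality when $N_0<\infty$, note that every $s$ in the sum satisfies

$$\ell(N_0,s)\le(1-\varepsilon)B\sigma_0^{-\beta}\le(1-\varepsilon/2)Bs^{-\beta}.$$

Hence $\nu_{\varepsilon/2}(s)\le N_0$.

**Step 2: the layer has a sharp threshold.** Put $\lambda=(1+2\varepsilon)/(1-\varepsilon)$ and $\zeta=(1/\beta'-1)/2$.

**Lemma 5.** *There is $T(\varepsilon)>0$ with the following property. Let $t\le T(\varepsilon)$, $n\ge0$ and $s\ge2$, and let the test input belong to the layer. Except with probability $\exp(-t^{-\zeta})$:*

*(i) if $t\le(1-\varepsilon)\lambda^{-2d}\ell(n,s)$, the test label is uniform given the data;*

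*(ii) if $t>\lambda^{2d}\ell(n,s)$, the test label is determined by the data.*

*Proof.* Call a group *closed* if the mask parts of its synthetic inputs are linearly independent. Its labels are then uniform and independent of the key. Call it *open* if its inputs span $\mathbb F_2^{|G_i|+M}$. Its labels then determine $v_{G_i}$.

If $N_i\ge\lambda n$, (F2) shows that the group receives at most $(1-\varepsilon)M$ samples, and (F1) shows that it is closed. If $N_i\le n/\lambda$, it receives at least $(1+2\varepsilon)M\ge|G_i|+M+\varepsilon M$ samples and is open. Each conclusion fails with probability at most $2e^{-c_\varepsilon M}$.

In case (i), (R2) gives $\ell'(\lambda^2n,\lambda^2s)\ge t$. Hence $m:=m(\lambda^2n)\ge\lambda^2ps$. A group that meets the first $m$ coordinates has $m(N_i)<m$. It therefore has $N_i>\lambda^2n$ and is closed.

By (F2), the layer receives at most $(1-\varepsilon)m$ real samples. Project their inputs onto the first $m$ coordinates. The projected test input lies outside their span, except with probability $2^{-\varepsilon m}$. Its label is then uniform, even if all the other coordinates of the key are revealed.

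In case (ii), (R2) gives $\ell'(n/\lambda^2,s/\lambda^2)<t$. Hence $m:=m(n/\lambda^2)\le ps/\lambda^2+1$. By (11), $m$ is large when $t$ is small, so $ps\ge\lambda m$. Every coordinate beyond the first $m$ lies in a group with $m(N_{i-1})>m$. Such a group has $N_{i-1}<n/\lambda^2$, so $N_i\le n/\lambda$ and it is open.

By (F2), the layer receives at least $(1+2\varepsilon)m$ real samples. By (F1), they determine the first $m$ coordinates, so the whole key is known.

There are at most $m(0)$ nonempty groups. The total failure probability is therefore $O(m(0))\exp(-c_\varepsilon\min_nm(n))$. By (11), this is at most $\exp(-t^{-\zeta})$ for small $t$. ∎

**Step 3: stacking the layers.** Let $\varepsilon_j=1/(j+9)$ for $j\ge1$. Choose $T_1>T_2>\cdots\to0$ with $T_j\le\min\{\varepsilon_j,T(\varepsilon_j)\}$. Start at $t_1=T_1$. If $T_{j+1}<t_r\le T_j$, give layer $r$ height $t_r$ and accuracy $\varepsilon_j$, and set $t_{r+1}=(1-\varepsilon_j)t_r$.

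Then $t_r\to0$, and layer $r$ has real mass $t_r-t_{r+1}$. The total real mass is $T_1\le1$. The layers of height at most $x$ have total real mass $(1-o(1))x$ as $x\to0$.

For consecutive layers of equal accuracy $\varepsilon$, the values of $\sigma_0$ have ratio $(1-\varepsilon)^{-1/\beta}>1+\varepsilon/2$. Their summation ranges in (12) are therefore disjoint. By (5), we can choose each $T_j$ so small that the layers of accuracy $\varepsilon_j$ have total synthetic mass at most $2^{-j}$. Put the leftover masses on dummy inputs with known labels. This defines a problem with $h\le\log2$.

**Step 4: the risk.** First consider a layer with $t\ge s^{-\beta/2}$. It has $p\ge t^2\ge s^{-\beta}$ and $m(0)\le1+pB^{1/\beta}\sqrt s$. By a union bound over nonzero vectors, its real inputs fail to span with probability at most

$$2^{m(0)}(1-p/2)^s\le2\exp(-s^{1-\beta}/4)$$

for large $s$. By (R3), these layers together contribute $o(\ell(n,s))$ to the risk, uniformly in $n$.

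For the remaining layers, the accuracy parameter tends to zero uniformly as $s\to\infty$. Fix $\eta>0$ and take $s$ large. Lemma 5 shows that, except with probability $\exp(-s^{\beta\zeta/2})$, the conditional optimal loss in such a layer is $R_0$ if $t\le(1-\eta)\ell(n,s)$, and zero if $t\ge(1+\eta)\ell(n,s)$. It always lies in $[0,R_0]$.

Since $cs^{-\beta'}\le\ell(n,s)\le Bs^{-\beta}$, summing the real masses gives

$$1-\eta-o(1)\le\frac{L(n,s)}{R_0\,\ell(n,s)}\le1+\eta+o(1)$$

uniformly in $n$. As $\eta$ is arbitrary, $L\sim R_0\ell$.

Finally, all observations are linear equations in uniform bits. So the test label is either determined or uniform, and the inputs alone decide which. The Bayes learner outputs the label in the first case. In the second it uses the uniform distribution, the value zero, or a fair coin, according to the loss. Its risk is the same for every $\theta$, so it is also minimax. ∎
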